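# Markov chain convergence: when paths exist, and how much they lose

Claude

*Autonomous unpublished manuscript*

**Summary.** Rosenthal (1996) carried the path bounds of Sinclair and of Diaconis and Stroock over to countable chains, and to sufficiently regular chains on $\mathbf R^m$. His theorems take the paths as given. We make them two-sided, for reversible chains on any standard Borel space. Random weighted paths define a constant $\Gamma_*$ which bounds the relaxation time without regularity assumptions. For an irreducible chain, $\Gamma_*$ is finite exactly when the spectral gap $\lambda$ is positive.

Our main result measures the accuracy of this bound. Suppose $\lambda>0$, and suppose some random path, with both ends stationary, has root-mean-square congestion $b$ and mutual information $I$ between its ends. Then
$$1\;\le\;\sqrt{\lambda\Gamma_*}\;\le\; b\sqrt\lambda+\frac{I}{\sqrt8}+5(I+3)^{1/3}.$$
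On $n$ states this sharpens Kahale's loss factor $O(\log^2 n)$ to $(\frac18+o(1))\log^2n$, and $\frac18$ cannot be replaced by $0.119$. A finer form of the inequality is asymptotically an equality for Ramanujan graphs of each fixed degree. For Gaussian random-walk Metropolis on $\mathbf R^m$, with any target density for which $\lambda>0$, the loss is $O(m^2\log^2(2/\lambda))$.

## 1. Introduction.

A standard way to bound the convergence of a reversible Markov chain is to join each pair of states by a path, and to check that no transition is overused (Diaconis and Stroock, 1991; Sinclair, 1992; Kahale, 1997). Rosenthal (1996, Theorems 4 and 5) extended this method to infinite chains, under unfolding and smoothness conditions. Yuen (2000, 2002) developed it further on $\mathbf R^m$, and Lovász (2021) studied flows on general measurable spaces.

Rosenthal pointed out that his theorem on $\mathbf R^m$ does not address whether suitable paths exist, and that in his Metropolis example the bound degenerates as the state space grows. For *finite* chains, existence is well understood. The best paths lose a factor $O(\log n)$ against the conductance (Leighton and Rao, 1999) and $O(\log^2n)$ against the spectral gap (Kahale, 1997), and both orders are attained. Their congestion is also at most a constant times the worst-case mixing time (Sinclair, 1992). These results say nothing when the number of states and the worst-case mixing time are infinite, as is usual in Markov chain Monte Carlo.

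Here we prove converses which remain meaningful for infinite chains. Theorem 6 removes the regularity conditions from Rosenthal's bound, and shows that for irreducible chains the existence of good paths is necessary for a spectral gap. Theorem 7, the main result, replaces $\log n$ by a mutual information in the theorems of Kahale and of Leighton and Rao, with leading constants $\frac18$ and $\frac12$. To our knowledge these constants are new even for finite chains. The paths obtained are random, and the proof gives no formula for them.

Section 2 collects definitions and known facts. Section 3 reduces the problem to finite metric spaces and proves Theorem 6. Section 4 proves Theorem 7, and Section 5 contains three examples. All logarithms are natural.

## 2. Needed facts about paths.

Throughout, $\mathcal X$ is a standard Borel space, and $P$ is a Markov kernel on $\mathcal X$, reversible with respect to a probability measure $\pi$ which is not a point mass. Thus $Q(dx,dy)=\pi(dx)P(x,dy)$ is a symmetric probability measure on $\mathcal X^2$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$, and $X,Y,Z$ for independent variables with law $\pi$.

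Let $\lambda$ and $\Phi$ be the largest constants such that, for all bounded measurable $f$,
$$\lambda\,\mathbf E\,(f(X)-f(Y))^2\le\int (f(x)-f(y))^2\,dQ, \tag{1}$$
$$\Phi\,\mathbf E\,|f(X)-f(Y)|\le\int |f(x)-f(y)|\,dQ. \tag{2}$$
Then $\lambda$ is the spectral gap. Integration over level sets shows that $\Phi$ is the conductance of Lawler and Sokal (1988), namely the infimum of $Q(A\times A^C)/\pi(A)\pi(A^C)$ over $0<\pi(A)<1$.

**Proposition 1.** *We have $\Phi^2/4\le\lambda\le\Phi$.*

**Proof.** Indicator functions give the upper bound. For finite irreducible chains, the lower bound is Corollary 4.3 of Montenegro (2007). In general, suppose $\Phi>0$ and let $f$ take finitely many values. Its level sets of positive measure carry a finite chain with transitions $Q(A\times B)/\pi(A)$, whose conductance is at least $\Phi$. So (1) holds for $f$ with constant $\Phi^2/4$, and such $f$ are uniformly dense. ∎

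A *path* is a finite sequence $\gamma=(v_0,\ldots,v_L)$ in $\mathcal X$, with $L=|\gamma|\ge0$ directed edges $e=(v_i,v_{i+1})$. For a function $g$ on $\mathcal X^2$, put $g(\gamma)=\sum_{e\in\gamma}g(e)$. A *link* is a random path whose two ends each have law $\pi$. A *path system* is a link whose ends are independent.

The *load* of a link is the measure $A\mapsto\mathbf E\,\mathbf 1_A(\gamma)$. If it has density $\ell$ with respect to $Q$, we set
$$\eta(\gamma)=\|\ell\|_\infty,\qquad b(\gamma)=\|\ell\|_2 .$$
Otherwise both are infinite. Given a measurable weight $w:\mathcal X^2\to(0,\infty)$, let $K_w(\gamma)$ be the least $K\in[0,\infty]$ such that
$$\mathbf E\Big(w(\gamma)\sum_{e\in\gamma}\frac{\mathbf 1_A(e)}{w(e)}\Big)\le K\,Q(A)\qquad\text{for all measurable }A\subseteq\mathcal X^2 .$$
This is Kahale's weighted congestion. Let $\Gamma(\gamma)=\inf_wK_w(\gamma)$. Finally, let $\eta_*$ and $\Gamma_*$ be the infima of $\eta(\gamma)$ and $\Gamma(\gamma)$ over all path systems.

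The next statement is Schur's test and its converse (cf. Gagliardo, 1965).

**Proposition 2.** *$\Gamma(\gamma)$ is the least $C$ such that $\mathbf E\,g(\gamma)^2\le C\|g\|_2^2$ for all measurable $g\ge0$.*

**Proof.** By Cauchy–Schwarz, $g(\gamma)^2\le w(\gamma)\sum_{e\in\gamma}g(e)^2/w(e)$. So the inequality holds with $C=K_w(\gamma)$, for every $w$.

Conversely, suppose it holds with $C<C'<\infty$. Then $Tg=g(\gamma)$ defines a positivity-preserving operator from $L^2(Q)$ to square-integrable random variables, with $\|T\|^2\le C$. The series $w=\sum_{j\ge0}(T^*T/C')^j\mathbf 1$ converges in $L^2(Q)$, and satisfies $w\ge1$ and $T^*Tw\le C'w$. Hence
$$\mathbf E\big(Tw\cdot T(\mathbf 1_A/w)\big)=\int_A\frac{T^*Tw}{w}\,dQ\le C'Q(A),$$
that is, $K_w(\gamma)\le C'$. ∎

**Proposition 3.** *We have $\lambda\ge1/\Gamma_*$ and $\Phi\ge1/\eta_*$.*

**Proof.** Take a path system $\gamma$ from $X$ to $Y$, and let $g(x,y)=|f(x)-f(y)|$. Then $|f(X)-f(Y)|\le g(\gamma)$. Now apply Proposition 2, respectively the definition of $\eta$. ∎

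**Remarks.**

1. On a countable space, $\eta(\gamma)$ is the quantity $\eta$ in Rosenthal's Theorem 4. The weights $w=1$ and $w(e)=1/Q(e)$ give his $K$ and $\kappa$.

2. In his Theorem 5, $\pi$ has density $h$, and $Q$ has density $h(x)f_x(y)$ off the diagonal. By change of variables, the load has Lebesgue density $\sum h(x)h(y)/J_{xy}(j)$ at an edge, where the sum is over those $(x,y,j)$ for which it is the $j$th edge of $\gamma_{xy}$, and $J$ is the Jacobian. Hence $\eta(\gamma)\le\overline\eta$ and $K_1(\gamma)\le\overline K$.

3. The weight $w(x,y)=1/(h(x)f_x(y))$ similarly gives his $\overline\kappa$, once the Jacobian factors are deleted from his definition of $|\gamma_{xy}|_Q$. This correction to the September 1995 text is necessary. Take $\mathcal X=(0,1)$, $h=1$, $f_x(y)=\frac L4\mathbf 1(|x-y|<\frac1L)$, and paths of $L$ equal steps. Then $J=1/L$, the uncorrected $|\gamma_{xy}|_Q$ is $4/L$, and each edge arises from at most $L$ triples. So the uncorrected $\overline\kappa$ is at most $4L$, whereas the test function $f(x)=x$ gives $\lambda\le L^{-2}$.

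## 3. Existence of paths.

Let $\mathcal D$ be the set of functions $d(x,y)=d_0(\phi(x),\phi(y))$, where $\phi$ is a measurable map from $\mathcal X$ to a finite pseudometric space $(S,d_0)$. For $p=1,2$, let $C_p\in[0,\infty]$ be the least constant such that
$$\mathbf E\,d(X,Y)^p\le C_p\|d\|_p^p,\qquad d\in\mathcal D .$$
Such constants are known as nonlinear spectral gaps (Naor, 2014; Kondo and Toyoda, 2013).

We shall need the following duality. For finite chains it is linear or semidefinite programming duality (Shahrokhi and Matula, 1990; Kahale, 1997), and Lovász (2021) has a measure-theoretic relative for $p=1$. We include a proof, by refinement of partitions in the spirit of Rosenthal.

**Proposition 4.** *We have $\eta_*=C_1$ and $\Gamma_*=C_2$. When finite, each of $\eta_*$ and $\Gamma_*$ is attained by a path system.*

**Proof.** Since $d(X,Y)\le d(\gamma)$ for a path from $X$ to $Y$, we have $C_1\le\eta_*$ and $C_2\le\Gamma_*$. For the converse, fix $p$ with $C=C_p<\infty$. It suffices to construct a path system with
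$$\mathbf E\,g(\gamma)^p\le C\|g\|_p^p\qquad\text{for all measurable }g\ge0. \tag{3}$$

Suppose first that $\mathcal X$ is finite and $\pi>0$. The graph of pairs $x\ne y$ with $Q(x,y)>0$ is connected, since otherwise a two-point metric would force $C=\infty$. Let $\nu$ range over laws of path systems made of self-avoiding paths in this graph. Let $\varphi$ range over symmetric non-negative functions on its edges with $\sum Q(e)\varphi(e)\le1$. Both ranges are compact and convex. Put
$$\Psi(\nu,\varphi)=\mathbf E_\nu\Big(\sum_{e\in\gamma}\varphi(e)^{1/p}\Big)^p .$$
This is continuous, linear in $\nu$, and concave in $\varphi$. (For $p=2$ it is a non-negative combination of the concave functions $\sqrt{\varphi(e)\varphi(e')}$.)

Given $\varphi$, let $d$ be the shortest-path distance for the edge lengths $\varphi^{1/p}$. Then $d^p\le\varphi$ on edges, so
$$\min_\nu\Psi(\nu,\varphi)=\mathbf E\,d(X,Y)^p\le C .$$
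The minimax theorem gives a single $\nu$ with $\Psi(\nu,\varphi)\le C$ for all $\varphi$. We may average $\nu$ with its reversal. For the resulting law, concavity shows that symmetrizing an asymmetric $\varphi$ cannot decrease $\Psi$, and symmetrizing leaves $\sum Q(e)\varphi(e)$ unchanged. This proves (3) in the finite case.

In general, identify $\mathcal X$ with a Borel subset of $\mathcal C=\{0,1\}^{\mathbf N}$. Record only the first $n$ digits of each point, padding with zeros. The images of $\pi$ and $Q$ define a finite chain whose constant $C_p$ is at most $C$. Let $\gamma_n$ be a path system satisfying (3) for that chain.

Taking $g=1$ gives $\mathbf E|\gamma_n|^p\le C$. Paths in $\mathcal C$ of bounded length form a compact set, so a subsequence of the $\gamma_n$ converges in law to some $\gamma$, whose ends have law $\pi\times\pi$. If $g\ge0$ depends on finitely many digits, then $g(\cdot)^p$ is continuous and non-negative on the space of paths. So (3) passes to the limit for such $g$.

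In particular, the load of $\gamma$ is at most $CQ$ on cylinder sets, and therefore on all Borel sets. It follows that $\gamma$ lies in $\mathcal X$ almost surely. Any $g\ge0$ in $L^p(Q)$ is a limit, in norm and $Q$-almost everywhere, of non-negative functions $g_j$ of finitely many digits. Then $g_j(\gamma)\to g(\gamma)$ almost surely, and Fatou's lemma gives (3). ∎

Call $G:\mathcal X^2\to\mathbf R$ *$c$-Lipschitz* if changing either argument from $x$ to $x'$ changes $G$ by at most $c\,d(x,x')$. For example, $d$ is $1$-Lipschitz.

**Lemma 5.** *Suppose $\lambda>0$ and $d\in\mathcal D$. If $G$ is $c$-Lipschitz, then $G=G(X,Y)$ satisfies*
$$\operatorname{Var}G\le\frac{c^2\|d\|_2^2}{\lambda},\qquad \mathbf E|G-\mathbf EG|\le\frac{2c\|d\|_1}{\Phi}.$$

**Proof.** By independence, $\operatorname{Var}G\le\mathbf E\operatorname{Var}(G\mid X)+\mathbf E\operatorname{Var}(G\mid Y)$. By (1), each term is at most $c^2\|d\|_2^2/2\lambda$. Also $\mathbf E|G-\mathbf EG|\le\mathbf E|G(X,Y)-G(X',Y')|$, for an independent copy $(X',Y')$. Change one argument at a time and use (2). ∎

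In particular, when $\lambda>0$,
$$\mathbf E\,d(X,Y)^2\le\big(\mathbf E\,d(X,Y)\big)^2+\|d\|_2^2/\lambda. \tag{4}$$

We call $P$ *irreducible* if for $\pi$-almost every $x$, and every $A$ with $\pi(A)>0$, there is $n\ge1$ with $P^n(x,A)>0$. For an initial distribution $\mu_0\ll\pi$, write $\mu_k=\mu_0P^k$, and let $\|\mu_0-\pi\|_{L^2(1/\pi)}$ be the $L^2(\pi)$ norm of $d\mu_0/d\pi-1$.

**Theorem 6.** *Let $P$ be reversible on a standard Borel space.*

*(a) If $P(x,\{x\})\ge a>0$ for all $x$, then*
$$\|\mu_k-\pi\|_{\rm var}\le\frac12\,\|\mu_0-\pi\|_{L^2(1/\pi)}\,\beta^k,\qquad\beta=\max\Big(1-2a,\;1-\frac1{\Gamma_*}\Big).$$

*(b) For every path system $\gamma$ and weight $w$, we have $\Gamma_*\le\min\big(K_w(\gamma),\,5\eta(\gamma)^2\big)$.*

*(c) If $P$ is irreducible, then the conditions $\lambda>0$, $\eta_*<\infty$ and $\Gamma_*<\infty$ are equivalent.*

**Proof.** (a) On mean-zero functions in $L^2(\pi)$, the operator $P$ is self-adjoint with spectrum in $[2a-1,\,1-\lambda]$. By Proposition 3 its norm there is at most $\beta$. Apply $P^k$ to $d\mu_0/d\pi-1$, and bound the $L^1(\pi)$ norm by the $L^2(\pi)$ norm.

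(b) The first bound holds by definition. If $\eta=\eta(\gamma)<\infty$, then $1/\lambda\le4\eta^2$ by Propositions 1 and 3. Also $\mathbf E\,d(X,Y)\le\eta\|d\|_1\le\eta\|d\|_2$ for $d\in\mathcal D$. So (4) gives $C_2\le5\eta^2$, and Proposition 4 applies.

(c) By (b) and Proposition 3, we need only show that $\lambda>0$ implies $\eta_*<\infty$. Let $Q_n(dx,dy)=\pi(dx)P^n(x,dy)$. If every $Q_n$ were singular with respect to $\pi\times\pi$, a single null set $N$ would carry all of them. For almost every $x$, the section $N_x$ would then be $\pi$-null with $P^n(x,N_x)=1$ for all $n\geq1$, contradicting irreducibility.

Hence there are $n$ and a function $t:\mathcal X^2\to[0,1]$ such that $Q_n\ge t\cdot(\pi\times\pi)$ and $\delta=\mathbf E\,t(X,Y)>0$. Let $d\in\mathcal D$ and $D=\mathbf E\,d(X,Y)$. The triangle inequality along a stationary trajectory gives $\int d\;dQ_n\le n\|d\|_1$. So by Lemma 5, with all functions evaluated at $(X,Y)$,
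$$\delta D=\mathbf E(td)+\mathbf E\big(t(D-d)\big)\le(n+2/\Phi)\,\|d\|_1 .$$
Thus $\eta_*=C_1\le(n+2/\Phi)/\delta<\infty$. ∎

**Remarks.**

1. By the remarks in Section 2, parts (a) and (b) contain Rosenthal's Theorems 4 and 5 (with $\overline\kappa$ corrected), with no unfolding, continuity or differentiability conditions. These two parts are largely an adaptation of known finite arguments.

2. In continuous time the factor $\beta^k$ becomes $e^{-t/\Gamma_*}$, and no holding is needed. The exact $L^2$ rate is $e^{-\lambda t}$, so $\lambda\Gamma_*$ is the factor which the best paths lose.

## 4. Accuracy of the best paths.

For a link $\xi$ with ends $U$ and $V$, let $I(\xi)$ be their mutual information, that is, the relative entropy of the law of $(U,V)$ with respect to $\pi\times\pi$. Links are much easier to find than path systems:

- The stationary chain run for $n$ steps is a link with $b=\eta=n$.
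- On a countable space, the path of length zero is a link with $b=\eta=0$, and its information is the entropy $H(\pi)=-\sum_x\pi(x)\log\pi(x)$.

The following theorem bounds the cost of making the two ends independent. Write $s(\theta)=1-\operatorname{sech}(\theta/2)$, and note that $s(\theta)\le\theta^2/8$.

**Theorem 7.** *Let $P$ be reversible on a standard Borel space, with $\lambda>0$. Let $\xi$ be any link, and put $b=b(\xi)$ and $I=I(\xi)$.*

*(a) For every $\theta>0$ with $s(\theta)<\lambda$,*
$$\frac1\lambda\;\le\;\Gamma_*\;\le\;\frac1\lambda+\Big(b+\frac I\theta+\frac3{\sqrt{\lambda-s(\theta)}}\Big)^2 .$$

*(b) For every $0<\epsilon<1$,*
$$\frac1\Phi\;\le\;\eta_*\;\le\;\eta(\xi)+\frac1\Phi\Big(\frac I{2(1-\epsilon)}+\frac3\epsilon\Big).$$

**Proof.** The lower bounds are Proposition 3. For the upper bounds, fix $d\in\mathcal D$ and put $D=\mathbf E\,d(X,Y)$. We may assume that the right-hand side in question is finite. After a change on a null set, we may assume that every point of the underlying finite set $S$ has positive mass. If $d=0$ $Q$-almost everywhere, then Lemma 5 shows that $d(X,Y)$ is constant, hence zero. So we may normalize $d$ freely.

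We shall apply (1) and (2) to a doubly stochastic kernel built from $d$.

**Lemma 8.** *For each $\theta>0$ there is a symmetric $2$-Lipschitz function $F$ such that $R=e^{\theta F}$ satisfies $\mathbf E\,R(x,Z)=1$ for all $x$, and*
$$D\le\mathbf E\,d(U,V)+I/\theta-\mathbf E\,F(X,Y), \tag{5}$$
$$\mathbf E\sqrt{R(x,Z)R(x',Z)}\ge\operatorname{sech}\big(\theta\,d(x,x')/2\big), \tag{6}$$
$$\mathbf E\,|R(x,Z)-R(x',Z)|\le\theta\,d(x,x'). \tag{7}$$

**Proof.** We regard functions on $S$ as functions on $\mathcal X$. Consider, for $\psi\in\mathbf R^S$,
$$2\,\mathbf E\,\psi(X)-\theta^{-1}\,\mathbf E\,e^{\theta(\psi(X)+\psi(Y)-d(X,Y))}.$$
Keeping only diagonal terms bounds this above by $\sum_{x\in S}\big(2\pi(x)\psi(x)-\theta^{-1}\pi(x)^2e^{2\theta\psi(x)}\big)$, which tends to $-\infty$ as $\psi\to\infty$. So there is a maximizer $\psi$. Set
$$F(x,y)=\psi(x)+\psi(y)-d(x,y).$$
The first-order condition says that $\mathbf E\,R(x,Z)=1$, or equivalently
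$$\psi(x)=-\theta^{-1}\log\mathbf E\,e^{\theta(\psi(Z)-d(x,Z))}.$$
Hence $|\psi(x)-\psi(x')|\le d(x,x')$, and $F$ is $2$-Lipschitz.

Since $\mathbf E\,R(X,Y)=1$, the variational inequality for relative entropy gives $\mathbf E\log R(U,V)\le I$. As $U$ and $V$ both have law $\pi$, this reads $2\,\mathbf E\psi(X)\le\mathbf E\,d(U,V)+I/\theta$. But $D=2\,\mathbf E\psi(X)-\mathbf E\,F(X,Y)$, which proves (5).

Next, the ratio $\rho(z)=R(x,z)/R(x',z)$ is a constant multiple of $e^{\theta(d(x',z)-d(x,z))}$. It therefore lies in an interval $[u^2,v^2]$, with $u>0$ and $v/u=e^{\theta d(x,x')}$. Under the probability measure $R(x',z)\pi(dz)$ it has mean $1$. Integrating $(v-\sqrt\rho)(\sqrt\rho-u)\ge0$ against this measure gives
$$\mathbf E\sqrt{R(x,Z)R(x',Z)}\ge\frac{1+uv}{u+v}\ge\frac{2\sqrt{uv}}{u+v},$$
which is (6). Finally, if $\alpha$ is the left side of (6), then by Cauchy–Schwarz the left side of (7) is at most
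$$2\sqrt{1-\alpha^2}\le2\tanh\big(\theta\,d(x,x')/2\big)\le\theta\,d(x,x').\qquad∎$$

We return to the theorem. By (5), it remains to bound $-\mathbf EF$. Below, $F$ and $R$ without arguments are evaluated at $(X,Z)$.

For (a), normalize so that $\|d\|_2=1$, and write $s=s(\theta)$. Then $\mathbf E\,d(U,V)\le\mathbf E\,d(\xi)\le b$. Put
$$r(z)=\mathbf E\sqrt{R(X,z)},\qquad A=\mathbf E\,r(Z)^2\in(0,1].$$
Apply (1) to $\sqrt{R(\cdot,z)}$, whose square has mean $1$, and average over $z$. Using (6), we obtain
$$\lambda(1-A)\le1-\int\operatorname{sech}(\theta d/2)\,dQ\le s .$$
The last step is Jensen's inequality for $t\mapsto\operatorname{sech}\sqrt t$. This function is convex because its logarithm has the increasing derivative $-\tanh(\sqrt t)/2\sqrt t$. It follows that
$$\frac1A-1\le\frac s{\lambda-s}. \tag{8}$$

Now let $W=\sqrt{R(X,Z)}\,r(Z)/A$. Then $\mathbf EW=1$ and $\mathbf EW^2=1/A$. Apply Jensen's inequality for $t\log t$, first in $X$ and then in $Z$:
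$$\theta\,\mathbf E(WF)=\frac2A\,\mathbf E\big(r(Z)\sqrt R\log\sqrt R\big)\ge\frac1A\,\mathbf E\big(r(Z)^2\log r(Z)^2\big)\ge\log A .$$
By Lemma 5, $\operatorname{Var}F\le4/\lambda$. Therefore
$$-\mathbf EF=-\mathbf E(WF)+\operatorname{Cov}(W,F)\le\frac1\theta\log\frac1A+\frac2{\sqrt\lambda}\sqrt{\frac1A-1}\,.$$
Using $\log(1+t)\le\sqrt t$, then (8), and then $s\le\min(\theta^2/8,\lambda)$, we find
$$-\mathbf EF\le\Big(\frac{\sqrt s}\theta+2\sqrt{\frac s\lambda}\Big)\frac1{\sqrt{\lambda-s}}\le\frac3{\sqrt{\lambda-s}}\,.$$
So (5) gives $D\le b+I/\theta+3/\sqrt{\lambda-s}$. Part (a) follows from (4) and Proposition 4.

For (b), normalize so that $\|d\|_1=1$, and take $\theta=2\Phi(1-\epsilon)$. Then $\mathbf E\,d(U,V)\le\eta(\xi)$. Apply (2) to $R(\cdot,z)$, average over $z$, and use (7). This gives $\mathbf E|R(X,Z)-R(Y,Z)|\le\theta/\Phi$. This time let
$$W=\mathbf E\big(\min(R(X,Z),R(Y,Z))\,\big|\,X,Z\big),\qquad A=\mathbf EW .$$
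Then $0<W\le\min(R,1)$ and $A\ge1-\theta/2\Phi=\epsilon$. Hence
$$\theta\,\mathbf E(WF)\ge\mathbf E(W\log W)\ge A\log A .$$
By Lemma 5,
$$\mathbf E\big(W(F-\mathbf EF)\big)\le\tfrac12\,\mathbf E|F-\mathbf EF|\le2/\Phi .$$
Combining these, and using $\log(1/\epsilon)\le(1-\epsilon)/\epsilon$,
$$-\mathbf EF\le\frac1\theta\log\frac1\epsilon+\frac2{\epsilon\Phi}\le\frac3{\epsilon\Phi}\,.$$
Part (b) now follows from (5) and Proposition 4. ∎

**Corollary 9.** *Under the assumptions of Theorem 7,*
$$\sqrt{\lambda\Gamma_*}\le b\sqrt\lambda+\min\Big(\frac I2+5,\;\;\frac I{\sqrt8}+5(I+3)^{1/3}\Big),$$
$$\Phi\,\eta_*\le\Phi\,\eta(\xi)+\frac I2+4\sqrt{I+4}\,.$$
*On a countable space we may take $b=\eta(\xi)=0$ and $I=H(\pi)$. In particular, uniformly over irreducible reversible chains on $n$ states,*
$$\lambda\Gamma_*\le\big(\tfrac18+o(1)\big)\log^2n,\qquad\Phi\,\eta_*\le\big(\tfrac12+o(1)\big)\log n .$$

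**Proof.** Assume $I<\infty$. Taking $\theta=\sqrt{8\lambda(1-\epsilon)}$ in Theorem 7(a) gives
$$\lambda\Gamma_*\le1+\Big(b\sqrt\lambda+\frac I{\sqrt{8(1-\epsilon)}}+\frac3{\sqrt\epsilon}\Big)^2 .$$
Use $\epsilon=\frac12$ for the first entry of the minimum. For the second use $\epsilon=(I+3)^{-2/3}$, noting that $(1-\epsilon)^{-1/2}\le1+\epsilon$ for $\epsilon\le\frac12$. In Theorem 7(b), take $\epsilon=(I+4)^{-1/2}$ and use $(1-\epsilon)^{-1}\le1+2\epsilon$. Finally, $H(\pi)\le\log n$ on $n$ states. ∎

**Remarks.**

1. Several ingredients of the proof are classical. The kernel $R$ is the Sinkhorn (1964) scaling of $e^{-\theta d}$. The stability of such kernels underlies the exponential mechanism of McSherry and Talwar (2007), and (6) is a Kantorovich-type inequality. Testing (1) on exponentials of Lipschitz functions is standard (Aida and Stroock, 1994). Here $d$ is controlled only in mean over the edges, and the scaling is what allows us to compare with a link.

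2. For $\lambda<1$, the critical value of $\theta$ is $2\operatorname{arccosh}(1/(1-\lambda))$. The same quantity occurs in the inequalities between entropy, drift and spectral radius of Gouëzel, Mathéus and Maucourant (2015), and in typical distances on Ramanujan graphs (Lubetzky and Peres, 2016).

3. The known bounds of order $\log^2n$ and $\log n$ can be derived from the embedding theorem of Bourgain (1985). The rank-dependent refinement of that theorem by Elkin, Filtser and Neiman (2018) is close in spirit to the case $I=H(\pi)$. For recent comparisons between metric Poincaré inequalities on graphs, see Altschuler et al. (2025). Our proof uses no embedding theorem.

## 5. Examples.

The first example shows that the leading term in Theorem 7(a) is sharp. The other two concern the Metropolis algorithm.

### 5.1. Ramanujan graphs.

Fix an integer $q\ge2$. Marcus, Spielman and Srivastava (2015) constructed arbitrarily large $(q+1)$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt q$. For simple random walk on such a graph, with $n$ vertices,
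$$\lambda\ge1-\frac{2\sqrt q}{q+1}=s(\log q).$$
Apply Theorem 7(a) with the link of length zero and $\theta=\log q-(\log n)^{-2/3}$. This gives $\sqrt{\Gamma_*}\le\log_qn+O((\log n)^{1/3})$.

Conversely, let $d$ be the graph distance. A ball of radius $j$ contains at most $3q^j$ vertices, so $\mathbf E\,d(X,Y)\ge\log_qn-O(1)$. Since $\|d\|_1=\|d\|_2=1$, both $\eta_*$ and $\sqrt{\Gamma_*}$ are at least this large. Therefore
$$\Gamma_*=(1+o(1))\,(\log_qn)^2 ,$$
and Theorem 7(a) is asymptotically an equality. Since $\Phi\ge\lambda$, the linear growth in $I$ in Theorem 7(b) is also necessary.

For $q=2$ we obtain
$$\liminf_{n\to\infty}\frac{\lambda\Gamma_*}{\log^2n}\ge\frac{1-2\sqrt2/3}{\log^22}>0.119 .$$
So the constant $\frac18$ in Corollary 9 is within about five percent of the best possible. We do not know whether it is optimal, nor whether $\frac12$ is.

The same loss occurs for chains with densities. Divide $(0,1)$ into $n$ equal intervals, one for each vertex, and jump to a uniform point of a uniformly chosen neighbouring interval. This only adds $0$ to the spectrum, and one step is a link with $b=1$ and $I\le\log n$. So the estimates above still hold. Adding holding probability $a<1$ multiplies $\lambda$ by $1-a$ and, by Proposition 4, divides $\Gamma_*$ by $1-a$. Thus $\lambda\Gamma_*$ is unchanged.

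### 5.2. Random-walk Metropolis with an arbitrary target.

Let $\pi$ have any density on $\mathbf R^m$, and let $P$ be the Metropolis chain whose proposed increments are independent $N(0,\sigma^2)$ in each coordinate. We show that if $\lambda>0$, then
$$\frac1\lambda\le\Gamma_*\le\frac1\lambda\Big(7+\frac{m+1}2\log\frac2\lambda\Big)^2. \tag{9}$$
No smoothness, convexity or tail condition is assumed.

Write $P(x,dy)=(1-t_x)\delta_x(dy)+f_x(y)\,dy$. Then $f_x(y)\le B$, where $B=(2\pi\sigma^2)^{-m/2}$, and $\int|x-y|^2dQ\le m\sigma^2$.

We first note that $t_x\ge\lambda$ almost everywhere, so that $\lambda\le1$. Indeed, if $t_x\le\lambda'<\lambda$ on a set of positive measure, then a sufficiently small subset $A$ of it violates $\lambda\pi(A)\pi(A^C)\le Q(A\times A^C)$.

A single step is not a useful link, since holding makes its information infinite. Instead, draw $U$ from $\pi$ and then $T$ from the density $f_U/t_U$. Given $T$, let $V$ be a conditionally independent copy of $U$. The link $\xi=(U,T,V)$ has load density $1/t_x+1/t_y$ off the diagonal, and zero on it. Hence
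$$b\le2\Big(\int\frac{\pi(dx)}{t_x}\Big)^{1/2}\le\frac2{\sqrt\lambda}\,.$$

Applying (1) to truncations of the coordinate functions gives $\mathbf E|X-Y|^2\le m\sigma^2/\lambda$. So $X$ has a mean $c$, and $\mathbf E|X-c|^2\le m\sigma^2/2\lambda$. The law of $T$ is at most $\pi/\lambda$, so $\mathbf E|T-c|^2\le mv$, where $v=\sigma^2/2\lambda^2$.

Let $\chi$ be the Gaussian density with mean $c$ and variance $v$ in each coordinate. By data processing, $I(\xi)$ is at most the mutual information of $U$ and $T$. Replacing the law of $T$ by $\chi$ in that information can only increase it, so
$$I(\xi)\le\mathbf E\log\frac{f_U(T)}{t_U\,\chi(T)}\le\log\frac B\lambda+\frac m2\log(2\pi ev)=(m+1)\log\frac1\lambda+\frac m2\log\frac e2\,.$$
This is at most $(m+1)\log(2/\lambda)$, and Corollary 9 gives (9).

### 5.3. The normal distribution, truncated or not.

Let $\phi$ be the standard normal density. Let $\pi$ have density $h$ proportional to $\phi$ on $[-M,M]$, where $1\le M\le\infty$, and use $N(x,1)$ proposals. Off the diagonal, $Q$ has density $\min(h(x),h(y))\,\phi(x-y)$. For this chain, Rosenthal's linear paths bound the relaxation time by a constant multiple of $M^2$. Theorem 6(c) shows that good paths exist whenever there is a gap, and here they are easy to write down.

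Starting from $X$, move towards the origin by independent Uniform$(0,1)$ steps until reaching $[-1,1]$. Do the same from $Y$. Join the two terminal points by an edge, and reverse the second leg.

The expected occupation density $G$ of one leg satisfies $G(u)=h(u)+\int_u^{u+1}G$ for $u>1$, and is obtained by iterating this equation from zero. Since $h(u+t)\le e^{-t}h(u)$ for $u\geq1$ and $t\ge0$, iteration gives $G\le e\,h$. So an inward edge of the first leg has load density at most $e/\phi(1)<12$. The same holds for an outward edge of the second leg.

The terminal point of a leg has density at most $h(v)+(e-1)h(1)\le e\,h(v)$ on $[-1,1]$. Since $h(0)\le\frac32\phi(0)$, the middle edge has load density at most
$$e^2h(0)/\phi(2)\le\tfrac32e^4<82 .$$
These three kinds of directed edge occupy disjoint subsets of $\mathcal X^2$, so $\eta(\gamma)\le82$. By Theorem 6(b), $\Gamma_*<34{,}000$ for every $M$, including $M=\infty$.
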